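\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hil}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\ps}{\tilde\psi^*}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\title{Exact strong converse asymptotics for infinite-dimensional\\
quantum states with regular heavy tails}
\author{Claude}
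\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mosonyi proved that the strong converse exponent of discriminating two density
operators on a separable Hilbert space is their Hoeffding anti-divergence. When
the relative entropy $D$ is finite but all sandwiched R\'enyi divergences of
order $\alpha>1$ are infinite, this only says that the optimal success
probability is $e^{-o(n)}$, and its actual decay at type II rates $r>D$ was left
open. For every such pair we reduce the question, up to an $o(1)$ change of $r$,
to the tail of a classical random walk. We then determine the success
probability up to a factor $1+o(1)$, under regularity assumptions on the optimal
single-copy success probability $\gamma_1(t)$ at type II error $e^{-t}$. The
assumptions cover regularly varying $\gamma_1$ of index below $-1$, and
$\gamma_1(t)\sim c_1e^{-c_2t^\beta}$ for every $\beta\in(0,1)$. In the latter
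case the answer is a single-letter integral, built from the sandwiched R\'enyi
divergences relative to a slightly perturbed alternative hypothesis.

We also show that the strong converse exponent equals the Hoeffding
anti-divergence (with the endpoint orders included) for every pair of non-zero
bounded positive semi-definite operators. This removes the finite-dimensional
approximability hypothesis from Mosonyi's theorem.
\end{abstract}

\section{Introduction}

Suppose that $n$ copies of a quantum system with separable Hilbert space $\hil$
are prepared either all in the state $\rho$ or all in the state $\sigma$, and
that a test $T$ on $\hil^{\otimes n}$ is used to accept the first possibility.
If the type II error may not exceed $e^{-t}$, then the best type I success
probability is
\begin{equation}\label{gamma n}
\gamma_n(t):=\max\{\Tr\rho^{\otimes n}T:\ 0\le T\le I,\
\Tr\sigma^{\otimes n}T\le e^{-t}\}.
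\end{equation}
The strong converse problem asks how fast $\gamma_n(nr)$ decays when $r$ is
larger than the relative entropy $D=D(\rho\|\sigma)$.

On the exponential scale the answer is
\begin{equation}\label{known}
\gamma_n(nr)=\exp\big(-n\hat H_r^*(\rho\|\sigma)+o(n)\big),
\end{equation}
where the Hoeffding anti-divergence $\hat H_r^*$ is a Legendre transform of the
sandwiched R\'enyi divergences $D^*_\alpha$, $\alpha>1$, of \cite{MDSFT,WWY}.
This was proved by Mosonyi and Ogawa \cite{MO} in finite dimension, and by
Mosonyi \cite{M} in infinite dimension. It was extended to injective von Neumann
algebras in \cite{HM}, and to arbitrary von Neumann algebras, assuming
$\rho\le\lambda\sigma$, in \cite{JL}. Related results in general von Neumann
algebras are given in \cite{HMT,LQZ}.

Two questions about \eqref{known} were raised in \cite{M}. The first concerns
pairs with $D<+\infty$ and $D_\alpha^*=+\infty$ for all $\alpha>1$, which exist
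only in infinite dimension. For these $\hat H_r^*=0$ for all $r$, so
\eqref{known} does not identify even the order of $\log\gamma_n(nr)$. The
convergence $\gamma_n(nr)\to0$ for $r>D$ is known (see \cite{Gao} for a much
more general statement), but to our knowledge its speed has not been determined.

Our main result gives this speed up to a factor $1+o(1)$ when the single-copy
function $\gamma_1$ is sufficiently regular. Put $x:=n(r-D)$. If $\gamma_1$ is
regularly varying with index below $-1$, then
\begin{equation}\label{intro jump}
\gamma_n(nr)\sim n\,\gamma_1(x).
\end{equation}
Lighter tails require more. Assume that
$\gamma_1(t)\sim e^{-g(t)}=\int e^{-vt}d\mu(v)$ for a finite positive measure
$\mu$ on $[0,+\infty)$, where $g(t)/\log t\to+\infty$ and
$\limsup g(2t)/g(t)<2$. This includes $g(t)=t^\beta$ for all $\beta\in(0,1)$.
We prove that
\begin{equation}\label{intro main}
\gamma_n(nr)\sim n\int_{[0,\,g(x)/x]}
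\exp\Big(-nv\Big[r-D^*_{\frac1{1-v}}\big(\rho\,\big\|\,
(1-e^{-x/2})\sigma+e^{-x/2}\rho\big)\Big]\Big)\,d\mu(v).
\end{equation}
Thus the sandwiched R\'enyi divergences describe the problem even though they
are infinite for the pair $(\rho,\sigma)$ itself. For $g(t)=t^\beta$,
\eqref{intro main} reduces to \eqref{intro jump} when $\beta<1/2$, while
\eqref{intro jump} fails at $\beta=1/2$.

These formulas are quantum counterparts of the ``single big jump'' theorems for
sums of heavy-tailed random variables \cite{Nagaev,Tang,DDS}. The power-law case
can be deduced from the classical theory by a comparison with the
Nussbaum--Szko{\l}a log-likelihood ratio. That comparison is too coarse for
\eqref{intro main}. Instead, we regard $\gamma_n$ itself as the tail of a random
variable, and show that this variable is almost additive under tensor products,
with dimension-free errors.

The second question of \cite{M} concerns positive operators that are not
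trace-class. There the exponent was identified only under the hypothesis that
$D_\alpha^*$ can be recovered from finite-dimensional compressions. A short
compactness argument shows that this hypothesis always holds for non-zero
bounded positive operators.

Section \ref{sec:prelim} fixes the notation and states the results that we quote.
Section \ref{sec:oneshot} contains the one-shot bounds, including almost
additivity. In Section \ref{sec:exponent} we obtain the exponent for arbitrary
bounded positive operators. Section \ref{sec:walk} gives the reduction to a
random walk and the power-law case, and Section \ref{sec:exact} the proof of
\eqref{intro main}.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are separable, a test is an operator $0\le T\le I$, and $A^0$ is
the support projection of a positive semi-definite (PSD) operator $A$. Powers
are taken on the support. We write $a\wedge b$ for the minimum, $a\vee b$ for
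the maximum, and $a_n\sim b_n$ if $a_n/b_n\to1$. We identify the Hilbert--Schmidt
class $\mathcal L^2(\hil)$ with $\hil\otimes\overline\hil$, so that $T\otimes I$
is left multiplication by $T$, and $\Tr_2\pr{\xi}=\xi\xi^*$. We use Douglas'
lemma \cite{Douglas} (if $AA^*\le BB^*$ then $A=BX$ for a contraction $X$) and
the Powers--St{\o}rmer inequality
$\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ \cite{PS}.

We follow the definitions of \cite{M}. Let $\rho,\sigma$ be non-zero bounded PSD
operators and $\alpha>1$. If
$\rho=\sigma^{\frac{\alpha-1}{2\alpha}}R\sigma^{\frac{\alpha-1}{2\alpha}}$ with
$R$ bounded, then $\sigma^0R\sigma^0$ is unique and PSD, and
$Q_\alpha^*(\rho\|\sigma):=\Tr(\sigma^0R\sigma^0)^\alpha$. If there is no such
$R$, then $Q_\alpha^*(\rho\|\sigma):=+\infty$. Let
$D_\alpha^*:=\frac1{\alpha-1}\log Q_\alpha^*$ and
\[
\ps(\rho\|\sigma|v):=\begin{cases}
\log\Tr\rho,&v=0,\\
vD^*_{1/(1-v)}(\rho\|\sigma),&0<v<1,\\
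\log\inf\{\lambda:\rho\le\lambda\sigma\},&v=1,
\end{cases}
\qquad
\hat H_r^*(\rho\|\sigma):=\sup_{v\in[0,1]}\{vr-\ps(\rho\|\sigma|v)\}.
\]
Let $Q_\alpha^*(\rho\|\sigma)_{\rm fa}$ be the supremum of
$Q_\alpha^*(P\rho P\|P\sigma P)$ over the finite-rank projections $P$ for which
both compressions are non-zero.

Consider test sequences with
$\liminf_n-\frac1n\log\Tr T_n^{1/2}\sigma^{\otimes n}T_n^{1/2}\ge r$. Taking the
infimum over them of the $\liminf$, the $\limsup$, or the limit (when it exists)
of $-\frac1n\log\Tr T_n^{1/2}\rho^{\otimes n}T_n^{1/2}$ gives three \emph{strong
converse exponents}. Allowing only finite-rank tests gives three more.

The following facts are proved in \cite[Sections III and IV]{M}. For (i) and
(ii), see also \cite{BST,Jencova}.

\begin{lemma}\label{lem:known}
(i) $\ps$ is additive under tensor products. For density operators it does not
increase under quantum channels, in particular under measurements and partial
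traces.

(ii) For density operators $\rho=\sum_ip_i\pr{e_i}$ and $\sigma$, with $(e_i)$
orthonormal, $p_i>0$ and $\rho^0\le\sigma^0$,
we have $Q_\alpha^*(\rho\|\sigma)\le\sum_ip_i^\alpha\|\sigma^{(1-\alpha)/2}e_i\|^2$.

(iii) For non-zero bounded PSD operators,
$Q_\alpha^*(\rho\|\sigma)_{\rm fa}\le Q_\alpha^*(\rho\|\sigma)$, and all six
strong converse exponents are at least $\hat H_r^*(\rho\|\sigma)$. All six are
equal to $\hat H_r^*(\rho\|\sigma)$ if $\rho^0\le\sigma^0$ and
$Q_\alpha^*(\rho\|\sigma)_{\rm fa}=Q_\alpha^*(\rho\|\sigma)$ for every $\alpha>1$.
\end{lemma}

The next statement goes back to Heyde, A.~V.~Nagaev and S.~V.~Nagaev, and is a
special case of \cite[Theorem 1.1]{Tang}. We need it only for Corollary
\ref{cor:power}.

\begin{lemma}\label{lem:classical}
Let $S_n$ be the sum of $n$ independent copies of $Z$. Assume that $\Pb(Z>t)$ is
regularly varying with index below $-1$, and that $\Pb(Z\le-t)\le e^{-t}$ for
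$t>0$. Then for every $c>0$, $\Pb(S_n-n\E Z>t)\sim n\Pb(Z>t)$ as $n\to+\infty$,
uniformly in $t\ge cn$.
\end{lemma}

For random variables we write $X\preceq_\ep X'$ if
$\Pb(X>t)\le(1+\ep)\Pb(X'>t)$ for all $t\in\bR$. This implies
$\E f(X)\le(1+\ep)\E f(X')$ for every continuous non-decreasing $f\ge0$. Two such
relations may be added when the summands on each side are independent, and the
factors $1+\ep$ then multiply.

\section{One-shot bounds in infinite dimension}\label{sec:oneshot}

In this section every pair $(\rho,\sigma)$ consists of density operators with
$\rho^0\le\sigma^0$.

\subsection{Definition and basic properties}

Write $\gamma=\gamma_1$ for the function in \eqref{gamma n}. The map
$q\mapsto\max\{\Tr\rho T:\Tr\sigma T\le q\}$ is concave and non-decreasing on
$[0,+\infty)$. It tends to $0$ as $q\to0$, since the tests form a weak$^*$
compact set and $\rho^0\le\sigma^0$. Hence $\gamma$ is continuous and
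non-increasing, equals $1$ on $(-\infty,0]$, and vanishes at $+\infty$.

\begin{defin}
A \emph{testing variable} of $(\rho,\sigma)$ is a random variable $Y\ge0$ with
$\Pb(Y>t)=\gamma(t)$ for all $t\in\bR$.
\end{defin}

Multiplying a test by $e^{-k}$, and applying Lemma \ref{lem:known}(i) to a
two-outcome measurement, give respectively
\begin{equation}\label{basic}
\gamma(t-k)\le e^k\gamma(t)\quad(k\ge0),\qquad
\gamma(t)\le e^{\ps(\rho\|\sigma|v)-vt}\quad(0<v<1).
\end{equation}
The following form of Neyman--Pearson duality is close to the smoothing lemma of
Datta and Renner \cite{DR}.

\begin{lemma}\label{lem:dec}
For every $t\in\bR$ there are $\lambda\ge0$, a contraction $A$, and
$\eta\in\mathcal L^2(\hil)$ such that, with $\xi_t:=\sigma^{1/2}A$,
\[
\rho^{1/2}=\sqrt\lambda\,\xi_t+\eta,\qquad \lambda e^{-t}+\|\eta\|_2^2\le\gamma(t).
\]
Consequently, for any projection $\Pi$ on $\mathcal L^2(\hil)$ and any $\ep>0$,
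\begin{equation}\label{proj}
\|\Pi\xi_t\|_2^2\le\ep e^{-t}\quad\Longrightarrow\quad
\|\Pi\rho^{1/2}\|_2^2\le(1+\ep)\gamma(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda\ge0$ be a supergradient at $q=e^{-t}$ of the concave map above. Then
$\Tr(\rho-\lambda\sigma)T\le\gamma(t)-\lambda e^{-t}$ for every test $T$. Hence
$\Delta:=(\rho-\lambda\sigma)_+$ satisfies $\lambda e^{-t}+\Tr\Delta\le\gamma(t)$.
Since $\rho\le\lambda\sigma+\Delta$, Douglas' lemma for the row operator
$(\sqrt\lambda\sigma^{1/2},\Delta^{1/2})$ gives contractions $A,A'$ with
$\rho^{1/2}=\sqrt\lambda\sigma^{1/2}A+\Delta^{1/2}A'$. Take
$\eta:=\Delta^{1/2}A'$. Under the hypothesis of \eqref{proj},
$\|\Pi\rho^{1/2}\|_2\le\sqrt\ep\sqrt{\lambda e^{-t}}+\|\eta\|_2$, and the
Cauchy--Schwarz inequality gives the conclusion.
\end{proof}

Let $\rho=\sum_ip_i\pr{e_i}$ and $\sigma=\sum_jq_j\pr{f_j}$ be
eigen-decompositions with $p_i,q_j>0$. The \emph{Nussbaum--Szko{\l}a variable}
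$Z$ \cite{NS} takes the value $z_{ij}:=\log(p_i/q_j)$ with probability
$p_i|\langle f_j,e_i\rangle|^2$. It satisfies $\Pb(Z\le-t)\le e^{-t}$, and its
mean is the relative entropy $D$. We denote its variance by $V$. The
Nussbaum--Szko{\l}a variable of $(\rho^{\otimes n},\sigma^{\otimes n})$ is the
sum $S_n$ of $n$ independent copies of $Z$.

The first inequality below is a slightly weaker form of Li's bound \cite{Li}.

\begin{lemma}\label{lem:NS}
For $t\in\bR$ and $\ep,k>0$,
\[
\Pb\big(Z\ge t+\log(1/\ep)\big)\le(1+\ep)\gamma(t),\qquad
\sqrt{\gamma(t)}\le\sqrt{\Pb(Z\ge t-2k)}+2e^{-k/2}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the closed span of those $|f_j\rangle\langle e_i|$ for
which $q_j\le\ep e^{-t}p_i$. Then
$\|\Pi\xi_t\|_2^2\le\ep e^{-t}\sum_{i,j}p_i|\langle f_j,Ae_i\rangle|^2\le\ep e^{-t}$,
and \eqref{proj} is the first inequality.

For the second, put $s:=t-k$ and consider the integral, familiar from modular
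theory,
\[
X:=\frac{e^{s/2}}2\int_\bR e^{-i\tau s}\sigma^{-i\tau}\rho^{i\tau}
\frac{d\tau}{\cosh\pi\tau}.
\]
Since $\int e^{i\tau z}(\cosh\pi\tau)^{-1}d\tau=1/\cosh(z/2)$, we have
$\|X\|\le e^{s/2}/2$ and
$\langle f_j,\sigma^{1/2}Xe_i\rangle=\sqrt{p_i}\langle f_j,e_i\rangle/(1+e^{z_{ij}-s})$.
Thus
\[
\|\rho^{1/2}-\sigma^{1/2}X\|_2^2=\E(1+e^{s-Z})^{-2}\le\Pb(Z\ge s-k)+e^{-2k}.
\]
If $\Tr\sigma T\le e^{-t}$, then $\|T^{1/2}\sigma^{1/2}X\|_2\le e^{-k/2}/2$. The
triangle inequality for $\|T^{1/2}\rho^{1/2}\|_2$ finishes the proof.
\end{proof}

For $L\ge1$ let
\[
\sigma_L:=(1-e^{-L})\sigma+e^{-L}\rho,
\]
and let $\gamma_{m,L}$ be defined as $\gamma_m$, with $\sigma_L$ in place of
$\sigma$. As $\rho\le e^L\sigma_L$, all sandwiched R\'enyi divergences of
$(\rho,\sigma_L)$ are finite.

\begin{lemma}\label{lem:trunc}
If $me^{-L}\le1/2$, then for all $t\in\bR$,
\[
\gamma_{m,L}(t)\le\gamma_m(t-1),\qquad
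\sqrt{\gamma_m(t)}\le\sqrt{\gamma_{m,L}(t)}+m\sqrt{6\gamma_1(L)}.
\]
\end{lemma}
\begin{proof}
Let $\tau:=(1-e^{-L})\sigma\le\sigma_L$. The first inequality follows from
$\sigma_L^{\otimes m}\ge\tau^{\otimes m}\ge\frac12\sigma^{\otimes m}$.

As in \cite{DR}, take a contraction $X$ with $X\sigma_L^{1/2}=\tau^{1/2}$. Then
$(I-X)\tau^{1/2}=X(\sigma_L^{1/2}-\tau^{1/2})$, so the Powers--St{\o}rmer
inequality gives $\|(I-X)\sigma^{1/2}\|_2^2\le2e^{-L}$. By Lemma \ref{lem:dec}
at $t=L$,
\[
\|(I-X)\rho^{1/2}\|_2\le\sqrt{2\lambda e^{-L}}+2\|\eta\|_2\le\sqrt{6\gamma_1(L)}.
\]
Telescoping, $(\rho^{1/2})^{\otimes m}$ and $(X\rho^{1/2})^{\otimes m}$ are at
distance at most $m\sqrt{6\gamma_1(L)}$. Given a test $T$, the test
$T':=(X^{\otimes m})^*TX^{\otimes m}$ has
$\Tr\sigma_L^{\otimes m}T'=\Tr\tau^{\otimes m}T\le\Tr\sigma^{\otimes m}T$ and
$\Tr\rho^{\otimes m}T'=\|T^{1/2}(X\rho^{1/2})^{\otimes m}\|_2^2$. The second
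inequality follows.
\end{proof}

\subsection{Almost additivity}

Optimal tests for different thresholds need not commute. Nevertheless, a single
measurement is almost optimal for all thresholds in a given range. Dually, there
is a single extension of $\sigma$ against which purifying $\rho$ brings almost no
advantage at any threshold. The latter statement is in the spirit of the
Uhlmann-type theorems for divergences \cite{MSR}.

\begin{lemma}\label{lem:KW}
Let $\ep\in(0,1]$ and $R\in\mathbb N$.

(i) There is a finite-outcome measurement with real outcome $K$ such that
$\E_\sigma e^K\le1$ and, in the state $\rho$,
\[
Y\wedge R\ \preceq_\ep\ K+\log(9R/\ep).
\]

(ii) There is a density operator $\Sigma$ on $\mathcal L^2(\hil)$ with
$\Tr_2\Sigma=\sigma$ such that the outcome $W$ of measuring $-\log\Sigma$ in the
vector state $\rho^{1/2}$ satisfies
\[
W\ \preceq_\ep\ \varphi(Y),\qquad \varphi(t):=t+2\log(t+2)+\log(e/\ep).
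\]
Here $-\log0:=+\infty$. In particular, $0\le W<+\infty$ almost surely.
\end{lemma}
\begin{proof}
(i) Let $T_k$ be an optimal test for $\gamma(k)$, and let $f(a):=a/(a+\ep)$. Put
$U_k:=f(T_k+\dots+T_R)$ for $1\le k\le R$, $U_0:=I$ and $U_{R+1}:=0$. Since $f$ is
operator monotone, the $U_k$ decrease, and $U_k\ge f(T_k)\ge T_k/(1+\ep)$. Since
$f(a)\le a/\ep$, we have $\Tr\sigma U_k\le2e^{-k}/\ep$. The outcome $J$ of the
measurement $(U_k-U_{k+1})_{k=0}^R$ therefore satisfies
\[
\Pb_\rho(J\ge k)\ge\gamma(k)/(1+\ep)\quad(k\le R),\qquad
\E_\sigma e^J\le1+2R/\ep\le3R/\ep.
\]
The first bound gives $Y\wedge R\preceq_\ep J+1$. Take $K:=J-\log(3R/\ep)$.

(ii) The vectors $\xi_k$ of Lemma \ref{lem:dec} satisfy $\xi_k\xi_k^*\le\sigma$.
Hence $\Sigma_0:=\sum_{k\ge1}\pr{\xi_k}/(k(k+1))$ has $\Tr_2\Sigma_0\le\sigma$.
Put $\Sigma:=\Sigma_0+(\sigma-\Tr_2\Sigma_0)\otimes\omega$, with any state
$\omega$. Let $\Pi_k$ be the spectral projection of $\Sigma$ for
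$[0,\ep e^{-k}/(k(k+1))]$. Then
$\|\Pi_k\xi_k\|_2^2\le k(k+1)\|\Pi_k\Sigma\Pi_k\|\le\ep e^{-k}$, so by \eqref{proj},
\[
\Pb\big(W\ge k+\log(k(k+1)/\ep)\big)\le(1+\ep)\gamma(k).
\]
For $t\ge0$, the choice $k=\lfloor t\rfloor+1$ yields
$\Pb(W>\varphi(t))\le(1+\ep)\gamma(t)$. This is the claim, as $\varphi$ is an
increasing bijection from $[0,+\infty)$ onto $[\varphi(0),+\infty)$.
\end{proof}

Let $\Omega$ be a unit vector in the support of a density operator $\Sigma$, and
let $W$ be the outcome of measuring $-\log\Sigma$ in $\Omega$. The spectral
component of $\Omega$ corresponding to $W\le z$ is $\Sigma^{1/2}\zeta$, where
$\|\zeta\|^2=\E[e^W;W\le z]$. Hence every test $T$ satisfies
\begin{equation}\label{pure}
\|T^{1/2}\Omega\|\le\sqrt{\Pb(W>z)}+\sqrt{(\Tr\Sigma T)\,\E[e^W;W\le z]},
\qquad z\in\bR.
\end{equation}

\begin{prop}\label{prop:add}
Let $Y',Y''$ be independent testing variables of $(\rho',\sigma')$ and
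$(\rho'',\sigma'')$, and let $G(t):=\Pb(Y'+Y''>t)$. Let $Y$ be a testing variable
of $(\rho'\otimes\rho'',\sigma'\otimes\sigma'')$. For every integer $N\ge20$ and
every $t\le N$,
\[
(1+1/N)^{-4}\,G(t+12\log N)\le\Pb(Y>t)\le(1+1/N)^4\,G(t-12\log N).
\]
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:KW} to both pairs, with $\ep=1/N$ and $R=2N$.

By Markov's inequality, the test $\{K'+K''>t\}$ has type II error at most
$e^{-t}$. With $s_0:=2\log(18N^2)\le12\log N$, this gives
\[
\Pb(Y>t)\ge(1+\ep)^{-2}\,\Pb(Y'\wedge R+Y''\wedge R>t+s_0).
\]
The last probability is $G(t+s_0)$, because $t+s_0<R$ and $Y',Y''\ge0$. This
proves the lower bound.

For the upper bound, use the extension $\Sigma'\otimes\Sigma''$, for which
$W=W'+W''$ with independent summands. Put $s_1:=4\log(N+2)+2\log(eN)$ and
$s_2:=\log((N+1)N^2)$, so that $s_1+s_2\le12\log N$. If $w\le N$ and
$Y'+Y''\le w-s_1$, then $\varphi(Y')+\varphi(Y'')\le w$. Thus
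\[
\Pb(W>w)\le(1+\ep)^2G(w-s_1),\qquad w\le N.
\]
Let $z:=t-s_2$. We may assume $z\ge0$, since otherwise $G(t-12\log N)=1$.
Conditioning on $Y''$ and using \eqref{basic} shows that $G(w-k)\le e^kG(w)$ for
$k\ge0$. In particular, $1=G(-s_1)\le e^zG(z-s_1)$, and
\[
\E[e^W;W\le z]\le1+\int_0^ze^w\Pb(W>w)\,dw\le(1+\ep)^2(N+1)e^zG(z-s_1).
\]
Since $(N+1)e^{z-t}=\ep^2$, applying \eqref{pure} to $T\otimes I$, with $T$
optimal at threshold $t$, gives $\sqrt{\Pb(Y>t)}\le(1+\ep)^2\sqrt{G(z-s_1)}$.
\end{proof}

The same constructions compare the Laplace transform of $Y$ with the sandwiched
R\'enyi divergence. It will be important that the large error factors are raised
to the power $v$.

\begin{lemma}\label{lem:laplace}
For $v\in(0,1)$, $\ep\in(0,1]$ and $R\in\mathbb N$,
\[
\frac{\E e^{v(Y\wedge R)}}{(1+\ep)(9R/\ep)^v}\le e^{\ps(\rho\|\sigma|v)}
\le(1+\ep)(e/\ep)^v\,\E\big[(Y+2)^{2v}e^{vY}\big].
\]
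\end{lemma}
\begin{proof}
Let $\alpha:=1/(1-v)$, and let $p$ and $q$ be the distributions of $K$ in $\rho$
and $\sigma$. H\"older's inequality and Lemma \ref{lem:known}(i) give
\[
\E_\rho e^{vK}\le\Big(\sum_kp(k)^\alpha q(k)^{1-\alpha}\Big)^{1-v}
\big(\E_\sigma e^K\big)^v\le e^{\ps(\rho\|\sigma|v)}.
\]
With $\Omega:=\rho^{1/2}$, monotonicity under the partial trace gives
\[
e^{\ps(\rho\|\sigma|v)}\le Q_\alpha^*\big(\pr{\Omega}\,\big\|\,\Sigma\big)^{1/\alpha}
=\|\Sigma^{-v/2}\Omega\|^2=\E e^{vW}.
\]
Now use the two order relations of Lemma \ref{lem:KW}.
\end{proof}

\section{The strong converse asymptotics}

\subsection{The exponent for arbitrary bounded positive operators}\label{sec:exponent}

\begin{thm}\label{thm:exponent}
Let $\rho,\sigma$ be non-zero bounded PSD operators on a separable Hilbert space.
Then $Q_\alpha^*(\rho\|\sigma)_{\rm fa}=Q_\alpha^*(\rho\|\sigma)$ for every
$\alpha>1$. For every $r\in\bR$, all six strong converse exponents are equal to
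$\hat H_r^*(\rho\|\sigma)\in[-\infty,+\infty)$.
\end{thm}
\begin{proof}
For the first claim, by Lemma \ref{lem:known}(iii) it suffices to show
$Q_\alpha^*(\rho\|\sigma)\le q$ when
$q:=Q_\alpha^*(\rho\|\sigma)_{\rm fa}<+\infty$. Put $a:=\frac{\alpha-1}{2\alpha}$,
and let $P_k\nearrow I$ be finite-rank projections. For large $k$,
\[
P_k\rho P_k=(P_k\sigma P_k)^aR_k(P_k\sigma P_k)^a,\qquad R_k\ge0,\quad
\Tr R_k^\alpha\le q.
\]
As $\|R_k\|\le q^{1/\alpha}$, a subsequence converges in the weak operator
topology to some $R\ge0$. Schatten norms are lower semi-continuous in this
topology, so $\Tr R^\alpha\le q$. Moreover, $(P_k\sigma P_k)^a\to\sigma^a$
strongly. Passing to the limit in matrix elements gives $\rho=\sigma^aR\sigma^a$.
Hence $Q_\alpha^*(\rho\|\sigma)=\Tr(\sigma^0R\sigma^0)^\alpha\le q$.

If $\rho^0\le\sigma^0$, the second claim now follows from Lemma
\ref{lem:known}(iii). Otherwise $\ps(\rho\|\sigma|v)=+\infty$ for $v>0$, so
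$\hat H_r^*(\rho\|\sigma)=-\log\Tr\rho$. Choose a unit vector $\xi\in\ker\sigma$
with $\rho\xi\ne0$. The finite-rank tests $P_k^{\otimes(n-1)}\otimes\pr{\xi}$ have
type II error $0$ and success exponent $-\log\Tr P_k\rho P_k$. This tends to
$-\log\Tr\rho$ as $k\to+\infty$, which matches the lower bound in Lemma
\ref{lem:known}(iii).
\end{proof}

\subsection{Reduction to a random walk when the exponent vanishes}\label{sec:walk}

From now on, $\rho$ and $\sigma$ are density operators with $\rho^0\le\sigma^0$.

\begin{thm}\label{thm:walk}
Assume that $D<+\infty$ and $D_\alpha^*(\rho\|\sigma)=+\infty$ for all
$\alpha>1$. For every $r>D$ there is a sequence $0\le k_n=o(n)$ such that
\[
(1-o(1))\,\Pb(S_n\ge nr+k_n)\le\gamma_n(nr)\le(1+o(1))\,\Pb(S_n\ge nr-k_n).
\]
In particular, $\gamma_n(nr)\to0$.
\end{thm}
\begin{proof}
Put $k_n:=2\log(n/\gamma_n(nr))$. This is $o(n)$, because the strong converse
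exponents at rate $r+1$ are equal to $\hat H^*_{r+1}=0$. Apply Lemma
\ref{lem:NS} to $(\rho^{\otimes n},\sigma^{\otimes n})$ with $t=nr$, $\ep=1/n$ and
$k=k_n/2$, noting that $k_n\ge\log n$ and $e^{-k/2}=\sqrt{\gamma_n(nr)/n}$. The
last assertion follows from the law of large numbers.
\end{proof}

\begin{cor}\label{cor:power}
If $\gamma_1$ is regularly varying at $+\infty$ with index below $-1$, then
$D<+\infty$, and $\gamma_n(nr)\sim n\gamma_1(n(r-D))$ for every $r>D$.
\end{cor}
\begin{proof}
Lemma \ref{lem:NS} with $\ep=1/t$ and $k=\sqrt t$, together with regular
variation, gives $\Pb(Z>t)\sim\gamma_1(t)$. Hence $D<+\infty$. All $D_\alpha^*$
are infinite by \eqref{basic}. By Lemma \ref{lem:classical}, both probabilities
in Theorem \ref{thm:walk} are asymptotic to $n\gamma_1(n(r-D))$.
\end{proof}

\begin{rem}
If $-\log\gamma_n(nr)$ is of order $n^\beta$, then so is $k_n$. For
$\beta\ge1/2$ and $t$ of order $n$, such a shift of $t$ changes $e^{-t^\beta}$ by
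a factor that does not tend to $1$. This is why a different argument is needed
below.
\end{rem}

\subsection{Exact asymptotics and the sandwiched R\'enyi divergences}\label{sec:exact}

\begin{cond}\label{cond}
There is a finite positive Borel measure $\mu$ on $[0,+\infty)$ such that, as
$t\to+\infty$,
\[
\gamma_1(t)\sim e^{-g(t)}:=\int e^{-vt}\,d\mu(v),\qquad
\frac{g(t)}{\log t}\to+\infty,\qquad \limsup\frac{g(2t)}{g(t)}<2.
\]
\end{cond}

This holds whenever $\gamma_1(t)\sim c_1t^{-a}e^{-c_2t^\beta}$ with $c_1,c_2>0$,
$a\ge0$ and $0<\beta<1$. Indeed, $c_1(1+t)^{-a}e^{-c_2t^\beta}$ is completely
monotone, so Bernstein's theorem applies.

We assume Condition \ref{cond} in the rest of this section. The function $g$ is
non-decreasing and concave. Fix $\theta\in(1,2)$ with $g(2t)\le\theta g(t)$ for
large $t$. Then $g(t)=O(t^{\log_2\theta})$, so all $D_\alpha^*(\rho\|\sigma)$ are
infinite by \eqref{basic}. By Lemma \ref{lem:NS},
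$\Pb(Z\ge t)\le2\gamma_1(t)=O(e^{-g(t)})$, so all moments of $Z$ are finite.

Fix $r>D$, and constants $b$, $\kappa$, $\kappa'$ with
$\frac12\vee\log_2\theta<b<1$ and $1<\kappa<\kappa'<2/\theta$. For large $n$ put
\begin{gather*}
x:=n(r-D),\qquad L:=x/2,\qquad h:=n^b,\qquad y:=L+h\log^2n,\qquad
\delta:=n^{1-2b}+n^{b-1},\\
u:=\kappa g(x)/x,\qquad u':=\kappa'g(x)/x,\qquad u'':=u'/(1-u').
\end{gather*}
Constants, including those implied by $O(\cdot)$, depend only on
$\rho,\sigma,\mu,r,\theta,b,\kappa,\kappa'$. We have
\begin{equation}\label{scales}
\log n=o(g(x)),\quad g(x)=o(h),\quad nu^2=o(g(x)),\quad
1/n=O(u),\quad u\log n=O(\delta).
\end{equation}
Since $g(x)\le\theta g(L)$ and $\kappa'\theta<2$, there is a $c\in(0,1)$ such that
\begin{equation}\label{key}
u''y\le(1-c)g(L),\qquad u''(t\wedge y)\le(1-c)g(t)+|g(0)|\quad(t\ge0).
\end{equation}
The second inequality follows from the first, since
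$g(t)\ge(t/y)g(L)-|g(0)|$ for $t\le y$ by concavity, and $g(t)\ge g(L)$ for
$t>y$. Define
\[
\Lambda(v):=\ps(\rho\|\sigma_L|v)-vD,\qquad
\ell(w):=\log\E e^{w(Z\wedge y-D)}.
\]

\begin{lemma}\label{lem:single}
Uniformly in $0\le w\le u''$ and $0\le v\le u'$,
\[
\ell(w)=\tfrac12Vw^2+O(w^3+n^{-2}),\qquad \ell(w)\ge-O(n^{-2}),\qquad
\Lambda(v)\le\tfrac12Vv^2+O(v^3+n^{-2}).
\]
\end{lemma}
\begin{proof}
By \eqref{key} and the tail bounds for $Z$,
\[
\E\big[(1+|Z|)^3e^{u''(Z_+\wedge y)}\big]
=O\Big(1+\sum_{k\ge0}(k+1)^3e^{-cg(k)}\Big)=O(1).
\]
The first two moments of $Z\wedge y-D$ are $O(n^{-2})$ and $V+O(n^{-2})$, since
all moments of $Z$ are finite. Taylor's formula gives the first claim, and
Jensen's inequality the second.

For the third, let $v>0$, $w:=v/(1-v)$ and $c_w:=\pi^{-1}\sin\pi w\le w$. Lemma
\ref{lem:known}(ii) and the formula
$a^{-w}=c_w\int_0^\infty\lambda^{-w}(\lambda+a)^{-1}d\lambda$ give
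\[
Q^*_{1+w}(\rho\|\sigma_L)\le c_w\int_0^\infty\lambda^{-w}\Phi(\lambda)\,d\lambda,
\qquad
\Phi(\lambda):=\sum_ip_i\langle e_i,(\lambda+\sigma_L/p_i)^{-1}e_i\rangle.
\]
From $\sigma_L/p_i\ge e^{-L}\pr{e_i}$ we get $\Phi(\lambda)\le e^L$. So the range
$\lambda<e^{-y}$ contributes at most $e^{L-y+wy}$, which is $O(n^{-2})$ by
\eqref{scales} and \eqref{key}. From $\sigma_L\ge(1-e^{-L})\sigma$ we get
$\Phi(\lambda)\le(1-e^{-L})^{-1}\E(\lambda+e^{-Z})^{-1}$. Moreover,
\[
c_w\int_{e^{-y}}^\infty\lambda^{-w}(\lambda+e^{-Z})^{-1}d\lambda
\le e^{wZ}\wedge e^{wy}.
\]
Thus $\log Q^*_{1+w}(\rho\|\sigma_L)\le wD+\ell(w)+O(n^{-2})$. Multiplying by
$1-v$ gives $\Lambda(v)\le(1-v)\ell(w)+O(n^{-2})$, and the first claim applies.
\end{proof}

Let $Y_m$ be a testing variable of $(\rho^{\otimes m},\sigma^{\otimes m})$, and put
\[
B_m:=Y_m-mD,\qquad F_m(z):=\Pb(B_m>z),\qquad M_m(v):=\E e^{v(B_m\wedge y)}.
\]
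Our aim is to evaluate $\gamma_n(nr)=F_n(x)$.

\begin{lemma}\label{lem:block}
Uniformly in $1\le m\le n$ and $0\le v\le u$,
\begin{gather}
\Pb(B_m<-h)=O(\delta),\qquad M_m(v)=(1+O(\delta))\,e^{m\Lambda(v)},\label{block1}\\
m\Lambda(v)\ge m\ell(v)-O(\delta)\ge-O(\delta).\label{block2}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:NS}, $S_m-\log n\preceq_{1/n}Y_m$. Chebyshev's inequality then
gives $\Pb(B_m<-h)=O(1/n+n/h^2)=O(\delta)$.

For the rest we may assume $v>0$. By Lemma \ref{lem:single} and \eqref{scales},
$m\ell(u')$ and $m\Lambda(u')$ are at most $o(g(x))$, whereas
$(u'-v)y\ge(\kappa'-\kappa)g(x)/2$. Hence
\begin{equation}\label{negl}
e^{m\ell(u')-(u'-v)y}+e^{m\Lambda(u')-(u'-v)y}=O(n^{-2}).
\end{equation}
Let $S':=\sum_{i\le m}(Z_i\wedge y-D)\le S_m-mD$, where the $Z_i$ are the summands
of $S_m$. Since $e^{v(S'\wedge y)}\ge e^{vS'}-e^{u'S'-(u'-v)y}$ and
$n^v=1+O(\delta)$, we obtain
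\begin{equation}\label{M lower}
M_m(v)\ge(1-O(\delta))\,\E e^{v(S'\wedge y)}\ge(1-O(\delta))\,e^{m\ell(v)}
\ge1-O(\delta).
\end{equation}

Let $\hat Y$ be a testing variable of $(\rho^{\otimes m},\sigma_L^{\otimes m})$,
and put $\hat B:=\hat Y-mD$ and $\hat M:=\E e^{v(\hat B\wedge y)}$. By Lemma
\ref{lem:trunc},
\[
\gamma_{m,L}(t+1)\le\gamma_m(t)\le(1+1/n)\gamma_{m,L}(t)+12n^3\gamma_1(L).
\]
Put $t=mD+z$ and integrate against $ve^{vz}dz$ over $z<y$. As
$n^3\gamma_1(L)e^{uy}=O(n^{-2})$ by \eqref{key}, we get
$e^{-v}\hat M\le M_m(v)\le(1+1/n)\hat M+O(n^{-2})$. By \eqref{M lower}, therefore,
$\hat M=(1+O(\delta))M_m(v)\ge1/2$.

Now apply Lemma \ref{lem:laplace} to $(\rho^{\otimes m},\sigma_L^{\otimes m})$,
with $\ep=1/n$ and $R=n^2\ge mD+y+2$, and use the additivity of $\ps$. This gives
\[
(1-O(\delta))\,\hat M\le e^{m\Lambda(v)}
\le(1+O(\delta))\,\E\big[(\hat Y+2)^{2v}e^{v\hat B}\big].
\]
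We have $\hat Y+2\le n^2\exp((\hat B-y)_+/n^2)$. With $v':=(1+2n^{-2})v$, the last
expectation is thus at most
\[
n^{4v}\Big(\hat M+e^{vy}\int_0^\infty v'e^{v'z}\,\Pb(\hat B>y+z)\,dz\Big)
\le n^{4v}\Big(\hat M+\frac{v'}{u'-v'}\,e^{m\Lambda(u')-(u'-v)y}\Big).
\]
Here we used $\Pb(\hat B>z)\le e^{m\Lambda(u')-u'z}$, which follows from
\eqref{basic}. Since $v'/(u'-v')=O(1)$, \eqref{negl} shows that
$e^{m\Lambda(v)}=(1+O(\delta))\hat M$. This proves \eqref{block1}, and
\eqref{block2} follows from \eqref{M lower}.
\end{proof}

Fix $C_1>0$ such that $\Lambda(v)\le C_1u^2$ on $[0,u]$, as allowed by Lemma
\ref{lem:single} and \eqref{scales}. Define
\[
\Gamma_m(z):=m\int_{[0,u]}e^{m\Lambda(v)-vz}\,d\mu(v),\qquad
\Xi_m(z):=e^{C_1mu^2-uz}.
\]
We compare $F_m$ with $\Gamma_m$ by repeatedly splitting the copies into two
blocks. The induction hypothesis is used only for the block with the large
deviation, and the other block is handled by Lemma \ref{lem:block}. In this way
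the shift in Proposition \ref{prop:add} is incurred only $O(\log n)$ times.

\begin{prop}\label{prop:ind}
$|F_n(x)-\Gamma_n(x)|\le o(1)\,\Gamma_n(x)+O(n^3)\,\Xi_n(x)$.
\end{prop}
\begin{proof}
Markov's inequality with \eqref{block1}, and the bound
$\Gamma_m(z)\le me^{C_1mu^2-g(z)}$ with \eqref{key}, give
\begin{equation}\label{crude}
F_m(z)\le2\,\Xi_m(z),\qquad \Gamma_m(z)=O(n)\,\Xi_m(z),\qquad
0\le z\le y,\quad m\le n.
\end{equation}
Let $J:=\lceil\log_2n\rceil$ and $z_j:=x+2h(J-j)$, so that $z_j\le2y$. We show by
induction on $j=0,\dots,J$ that
\begin{equation}\label{IH}
|F_m(z)-\Gamma_m(z)|\le\ep_j\Gamma_m(z)+K_j\Xi_m(z),\qquad
1\le m\le2^j\wedge n,\quad0\le z\le z_j.
\end{equation}
Here $\ep_j:=\ep_0+C_2j\delta$ and $K_j:=C_24^jn$, where $\ep_0=o(1)$ and $C_2$ is
a sufficiently large constant. For large $n$ all $\ep_j$ are at most $1$, and the
implied constants below do not depend on $j$ or $C_2$. The case $j=J$, $m=n$,
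$z=x$ is the assertion. By \eqref{crude}, only $z>y$ has to be checked at each
stage.

\emph{The case $j=0$.} Uniformly in $z>y$,
\[
F_1(z)=\gamma_1(z+D)=(1+o(1))\int e^{-v(z+D)}d\mu(v).
\]
The range $v>u$ contributes $O(e^{-uz})$. On $[0,u]$, both $e^{-vD}$ and
$e^{\Lambda(v)}$ are uniformly $1+o(1)$. This proves \eqref{IH} for $j=0$.

\emph{The induction step.} Assume \eqref{IH} for some $j<J$. The case $m=1$
carries over to $j+1$, so let $2\le m\le2^{j+1}\wedge n$. Write $m=k+l$ with
$1\le k,l\le2^j$. Let $A,B$ be independent copies of $B_k,B_l$, and let
$G(z):=\Pb(A+B>z)$. We have
\begin{equation}\label{split}
G(z)=\E[F_k(z-B);B\le z/2]+\E[F_l(z-A);A\le z/2]+F_k(z/2)F_l(z/2).
\end{equation}
Let $0\le z\le z_j-h$, so that $z/2\le y$. The last term is at most $4\Xi_m(z)$
by \eqref{crude}. Denote the first term by $I$.

To bound $I$ from above, replace $B$ by $B\vee(-h)$ in the argument of $F_k$.
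This can only increase $I$, and the argument then lies in $[0,z_j]$. By Lemma
\ref{lem:block}, for $0\le v\le u$,
\begin{equation}\label{mgf up}
\E[e^{v(B\vee(-h))};B\le z/2]\le M_l(v)+\Pb(B<-h)\le(1+O(\delta))\,e^{l\Lambda(v)}.
\end{equation}
Hence \eqref{IH} and Fubini's theorem give
\[
I\le(1+O(\delta))\Big[(1+\ep_j)\frac km\,\Gamma_m(z)+K_j\Xi_m(z)\Big].
\]

To bound $I$ from below, restrict the expectation to $-h\le B\le z/2$. For
$0\le v\le u$,
\begin{align*}
\E[e^{vB};-h\le B\le z/2]&\ge M_l(v)-\Pb(B<-h)-e^{-(u-v)z/2}M_l(u)\\
&\ge(1-O(\delta))\,e^{l\Lambda(v)}-2e^{vz/2}\,\Xi_l(z/2).
\end{align*}
Multiply by $ke^{k\Lambda(v)-vz}$ and integrate over $[0,u]$ with respect to
$\mu$. The subtracted term becomes $2\Gamma_k(z/2)\Xi_l(z/2)$, which is
$O(n)\Xi_m(z)$ by \eqref{crude}. Using \eqref{IH}, and \eqref{mgf up} at $v=u$ for
its error term, we obtain
\[
I\ge(1-\ep_j-O(\delta))\frac km\,\Gamma_m(z)
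-\big[(1+O(\delta))K_j+O(n)\big]\Xi_m(z).
\]

The second term in \eqref{split} obeys the same bounds with $l/m$ in place of
$k/m$. Adding up,
\begin{equation}\label{G bound}
|G(z)-\Gamma_m(z)|\le(\ep_j+O(\delta))\Gamma_m(z)
+\big[(2+O(\delta))K_j+O(n)\big]\Xi_m(z),\qquad 0\le z\le z_j-h.
\end{equation}

Finally, let $y<z\le z_{j+1}$ and $s:=24\log n$. Proposition \ref{prop:add} with
$N=n^2$ and $t=mD+z$ gives
\[
(1+n^{-2})^{-4}\,G(z+s)\le F_m(z)\le(1+n^{-2})^4\,G(z-s).
\]
Both $z\pm s$ lie in the range of \eqref{G bound}. Shifting the argument of
$\Gamma_m$ or $\Xi_m$ by $s$ changes its value by a factor $1+O(\delta)$, since
$us=O(\delta)$. Therefore
\[
|F_m(z)-\Gamma_m(z)|\le(\ep_j+O(\delta))\Gamma_m(z)+(3K_j+O(n))\,\Xi_m(z).
\]
For $C_2$ large enough this implies \eqref{IH} for $j+1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\rho,\sigma$ be density operators on a separable Hilbert space that satisfy
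Condition \ref{cond}. Let $r>D$, $x:=n(r-D)$, and
$\sigma_{x/2}=(1-e^{-x/2})\sigma+e^{-x/2}\rho$. Then, as $n\to+\infty$,
\begin{equation}\label{main}
\gamma_n(nr)\sim n\int_{[0,\,g(x)/x]}
\exp\Big(-n\big[vr-\ps(\rho\|\sigma_{x/2}|v)\big]\Big)\,d\mu(v).
\end{equation}
Moreover, $\log\gamma_n(nr)\sim\log\gamma_1(x)$.
\end{thm}
\begin{proof}
We have $\int_{(u,\infty)}e^{-vx}d\mu(v)=O(e^{-\kappa g(x)})$, so
$\int_{[0,u]}e^{-vx}d\mu(v)\sim e^{-g(x)}$. By \eqref{block2} and \eqref{scales},
\begin{equation}\label{Gamma size}
(1-o(1))\,ne^{-g(x)}\le\Gamma_n(x)\le ne^{C_1nu^2-g(x)}=e^{-(1+o(1))g(x)}.
\end{equation}
On the other hand, $n^3\Xi_n(x)=e^{-(\kappa+o(1))g(x)}$ with $\kappa>1$. Hence
Proposition \ref{prop:ind} gives $\gamma_n(nr)\sim\Gamma_n(x)$, which already
proves the last assertion.

Since $n\Lambda(v)-vx=-n[vr-\ps(\rho\|\sigma_{x/2}|v)]$, the right side of
\eqref{main} differs from $\Gamma_n(x)$ only by the contribution of
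$g(x)/x<v\le u$. This is at most
\[
ne^{C_1nu^2}e^{-g(x)/2}\int e^{-vx/2}d\mu(v)
\le\exp\big(-(\tfrac12+\tfrac1\theta-o(1))\,g(x)\big).
\]
As $\theta<2$, it is $o(\Gamma_n(x))$ by \eqref{Gamma size}.
\end{proof}

For the heavier tails in this class, the integral can be evaluated explicitly.

\begin{cor}\label{cor:explicit}
Let $r>D$ and $x:=n(r-D)$.

(i) If Condition \ref{cond} holds with $g(t)=o(\sqrt t)$, then
$\gamma_n(nr)\sim n\gamma_1(x)$.

(ii) If $\gamma_1(t)\sim c_1t^{-a}e^{-c_2t^\beta}$ with $c_1,c_2>0$, $a\ge0$ and
$0<\beta<2/3$, then
\[
\gamma_n(nr)\sim n\,\gamma_1(x)\exp\big(\tfrac12\,nVc_2^2\beta^2x^{2\beta-2}\big).
\]
Here $V>0$, so the formula in (i) fails for $1/2\le\beta<2/3$.
\end{cor}
\begin{proof}
In (i) we have $nu^2\to0$, so the claim follows from \eqref{Gamma size}.

In (ii) take $g(t)=c_2t^\beta+a\log(1+t)-\log c_1$. Then $nu^3\to0$, so by Lemma
\ref{lem:single} and \eqref{block2}, $n\Lambda(v)=\frac12nVv^2+o(1)$ uniformly on
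$[0,u]$. Let $d\nu(v):=e^{g(x)-vx}d\mu(v)$, a probability measure with
$\nu([0,u])\to1$. Put $v_0:=g'(x)\le u$ and $\tau:=nVu=O(n^\beta)$. Then
\[
\int e^{\pm2\tau(v-v_0)}d\nu(v)
=\exp\big(g(x)-g(x\mp2\tau)\mp2\tau g'(x)\big)=\exp\big(O(n^{3\beta-2})\big)\to1.
\]
Since $(e^{|s|}-1)^2\le2(\cosh2s-1)$, it follows that
$\int(e^{\tau|v-v_0|}-1)\,d\nu(v)\to0$. On $[0,u]$ we have
$\frac12nV|v^2-v_0^2|\le\tau|v-v_0|$. Therefore
$\Gamma_n(x)\sim n\exp(-g(x)+\frac12nVv_0^2)$, and
$nv_0^2=nc_2^2\beta^2x^{2\beta-2}+o(1)$. Finally, $Z$ is unbounded by the second
inequality in Lemma \ref{lem:NS}, so $V>0$.
\end{proof}

\begin{ex}
Let $\sigma=(1-e^{-1})\sum_{k\ge0}e^{-k}\pr{k}$ be a thermal state of the harmonic
oscillator. Let $0<\beta<1$, and let $\xi$ be a unit vector with
$\sum_{j\ge k}|\langle j|\xi\rangle|^2=e^{-k^\beta}$ for all $k\ge0$. For the pair
$(\pr{\xi},\sigma)$ we have $\Pb(Z>t)\sim e^{-t^\beta}$ and
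$\E[e^Z;Z\le z]=O(e^{z-z^\beta})$. Lemma \ref{lem:NS} with $\ep=1/t$, and
\eqref{pure} with $\Sigma=\sigma$ and $z=t-\log t$, show that the single-copy
success probability of this pair is asymptotic to $e^{-t^\beta}$.

Now let $\rho:=\frac12(\pr{\xi}+\sigma)$. The states $\rho$ and $\sigma$ are
faithful, they do not commute, and $\gamma_1(t)\sim\frac12e^{-t^\beta}$. Thus
Theorem \ref{thm:main} applies for every $\beta\in(0,1)$. For $\beta=1/2$ and
$r>D$, Corollary \ref{cor:explicit} gives
\[
\gamma_n(nr)\sim\frac n2\exp\Big(-\sqrt{n(r-D)}+\frac V{8(r-D)}\Big),
\]
whereas \eqref{known} gives only $\gamma_n(nr)=e^{-o(n)}$.
\end{ex}

\section{Conclusion}

We have strengthened the strong converse theorem of \cite{M} in two directions.
Its formula for the exponent holds for all non-zero bounded PSD operators. For
states with finite relative entropy and infinite sandwiched R\'enyi divergences,
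the estimate $e^{-o(n)}$ can be replaced by two-sided random walk bounds. Under
the regularity assumptions of Corollary \ref{cor:power} or Condition \ref{cond},
it can be replaced by an asymptotic equality.

Our exact formulas do not cover irregular tails, or nearly exponential ones such
as $\gamma_1(t)\sim e^{-t/\log t}$. For these we have only Theorem
\ref{thm:walk}. It would also be interesting to know whether, for
$\gamma_1(t)\sim e^{-t^\beta}$ with $\beta\ge2/3$, the integral in \eqref{main}
can be expressed by finitely many one-sided derivatives of
$\alpha\mapsto D_\alpha^*(\rho\|\sigma)$ at $\alpha=1$, taken from below.

\end{document}
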